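# Minimax Estimation of Arbitrary $f$-Divergences in the Kernel Logistic Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately an $f$-divergence can be estimated from $m$ observations when the posterior class probability follows a kernel logistic model of bounded norm. Nothing is assumed about the dimension, the spectrum of the kernel or the marginal distribution. The minimax error is of order

$$m^{-1/2}+\sup_{d\ge1}E_d(f)\,\min\Big\{1,\frac{d^4}{m\log(e+d^6/m)}\Big\},$$

where $E_d(f)$ is the error of best approximation of $f$ by polynomials of degree $d$ on the range of the density ratio. This holds for every non-affine convex $f$ that is smooth near the two endpoints of that range. For any other $f$, the upper and lower bounds hold on arbitrarily close intervals. In particular, the parametric rate is attainable on every norm ball if and only if $E_d(f)=O(d^{-2}\sqrt{\log d})$ on compact intervals. One set of online fits attains the upper bound for all $f$.

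## 1 Introduction

Many procedures in statistics and machine learning need a numerical measure of how far apart two distributions $Q$ and $R$ are. The $f$-divergences $I_f(Q,R)=\int f(dQ/dR)\,dR$ supply most of the measures in common use. Some have a smooth generator $f$, like the Kullback–Leibler divergence. Others have a kink, like the variational divergence and the cost-weighted statistical informations.

Song, Reid, Williamson and Smola [1] estimate all of these from one kernel logistic fit of the posterior class probability. Their Theorem 6 bounds the error by $O(m^{-1/2})$ plus a quadrature term. Its proof takes as an input that the natural parameter is estimated in norm at rate $m^{-1/2}$. This is true in a fixed, well-conditioned finite-dimensional model, but it is not available uniformly in an infinite-dimensional one. It remains to ask which divergences can be estimated at the parametric rate, and what the best rate is for the others.

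Other guarantees restrict either $f$ or the distributions. Nguyen et al. [2] analyze variational estimators under entropy conditions, and Kanamori et al. [3] obtain optimal estimators in finite-dimensional ratio models. Bach [4] treats operator-convex $f$, with rates for smooth densities. Holzmann and Meister [5] treat smooth functionals of a smooth ratio. Ribero et al. [6] cover twice continuously differentiable $f$, and hockey-stick divergences under an additional bounded-density assumption. They use a source condition, and their rate is at best $m^{-1/6}$. When $f''$ is bounded, the usual first-order bias correction already gives the rate $m^{-1/2}$ in the model of [1], and we do not claim that case as new.

We give upper and lower bounds for each convex $f$, assuming only that the parameter has bounded norm. We split $f$ into frequency bands, regularize the fit differently in each band, and remove the effect of its noise to high order. The lower bound shows that the resulting cost of each band is unavoidable, logarithm included.

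The connection between nonsmooth functionals and best approximation goes back to Lepski et al. [7] and Cai and Low [8]. Jiao et al. [9] used it for the variational divergence on finite alphabets. The result closest in form to ours is that of Collier and Comminges [10], who express the risk for additive functionals of a sparse Gaussian mean as a maximum of approximation errors over scales. In those problems the coordinates are observed separately. Here they are coupled through an unknown covariance operator.

Section 2 states the main theorem and Section 3 describes the estimator. We then study its stability (Section 4) and optimality (Section 5), and work out particular divergences (Section 6). Proofs are in the Appendix.

## 2 Relation between Estimation Error and Polynomial Approximation

**The Model** Let $f:(0,\infty)\to\mathbb R$ be convex with $f(1)=0$. Let $\phi$ be a known measurable map into the unit ball of a separable Hilbert space. Regard $Q$ and $R$ as two equally likely classes. The model of [1] for the posterior is $\eta(x)=(1+e^{-\langle\theta,\phi(x)\rangle})^{-1}$. Accordingly, let $\mathcal P_B(\phi)$ consist of all pairs $(Q,R)$ with

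$$\rho:=\frac{dQ}{dR}=e^{\langle\theta,\phi\rangle},\qquad\|\theta\|\le B.$$

The ratio takes values in $J_B:=[e^{-B},e^B]$. The radius $B$ is known.

**Minimax Error** We observe $m$ independent draws from each of $Q$ and $R$. A labelled sample of size $m$, as in [1], gives the same rates: it can be simulated from our data, and it contains $m/3$ draws of each class except with exponentially small probability. The dimension-free minimax error is

$$\epsilon_m^*(f,B):=\sup_\phi\ \inf_{\hat I}\ \sup_{(Q,R)\in\mathcal P_B(\phi)}\mathbb E\,|\hat I-I_f(Q,R)|.$$

**Approximation Errors** Let $E_d(f;J)$ be the uniform distance on $J$ from $f$ to the polynomials of degree at most $d$. Put

$$z_d:=\frac{d^6}{m},\qquad L_d:=\log(e+z_d),\qquad W_d:=\min\Big\{1,\frac{d^4}{mL_d}\Big\},$$

$$\Phi_m(f,B):=\sup_{d\ge1}W_d\,E_d(f;J_B).$$

**Theorem 1** *Let $0<A<B<A'$. There are $c,C>0$, depending only on these three numbers, such that for every $m$ and every convex $f$ with $f(1)=0$,*

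$$c\,\Phi_m(f,A)-\frac{C\Lambda}{\sqrt m}\ \le\ \epsilon_m^*(f,B)\ \le\ C\,\Phi_m(f,A')+\frac{C\Lambda}{\sqrt m},\tag{1}$$

*where $\Lambda$ is the Lipschitz constant of $f$ on $J_{A'}$. If $f$ is not affine on $J_B$ and has a Lipschitz derivative near the two points $e^{\pm B}$, then*

$$\epsilon_m^*(f,B)\asymp m^{-1/2}+\Phi_m(f,B),\tag{2}$$

*with constants depending on $f$ and $B$.*

Statement (2) allows any convex behavior away from the endpoints. If $f$ is affine on $J_B$, then $I_f=0$ throughout the model. The upper bounds hold for every $\phi$. The lower bounds are proved for the identity map on the unit ball of $\ell^2$, and a particular kernel on a particular domain may allow faster rates.

## 3 Multiscale Estimation of $f$-Divergence

We write $Ph=\int h\,dP$. Pair the draws from $R$ with those from $Q$. Set $K=\lceil\log^2m\rceil$ and $n=\lfloor m/(3K)\rfloor$, and form $2K$ disjoint blocks of $n$ pairs. The first $K$ are the *pilot* blocks. At least $m/3$ pairs remain, and their empirical distributions are $\hat Q$ and $\hat R$. For $m$ below a threshold depending on $B$, the estimator is zero.

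**Algorithm 1** Multiscale estimation

1. Split an extension of $f$ into frequency bands $u_d$, $d=1,2,4,\dots,D$.
2. For each $d$, fit the density ratio on every block by the recursion (5).
3. Combine the fits into $\hat I_d$ by (6), and return $\hat I_f=\sum_d\hat I_d$.

**Step 1** Let $g$ be a bounded Lipschitz function on $\mathbb R$ that equals $f$ on $J_B$. For Theorem 1 we take $g=\chi f$, where $\chi$ is smooth, equals one on $J_B$, and is supported in the interior of $J_{A'}$.

Fix an even Schwartz function $V$ whose Fourier transform equals one on $[-2,2]$ and vanishes outside $[-3,3]$. Then $\int V=1$ and all higher moments of $V$ vanish. For $d$ a power of two, put

$$g_d(t):=\int g(t+v/d)V(v)\,dv,\qquad u_1:=g_1,\qquad u_d:=g_d-g_{d/2}\quad(d\ge2).$$

These one-dimensional integrals do not involve the distributions, and we treat them as exact. Let $D$ be the least power of two with $W_D=1$.

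**Step 2** A power-series kernel makes the model linear, a device used for sigmoidal predictors in [11]. Define

$$\psi(x):=e^{-1/2}\bigoplus_{j\ge0}\frac{\phi(x)^{\otimes j}}{\sqrt{j!}},\qquad w^*:=e^{1/2}\bigoplus_{j\ge0}\frac{\theta^{\otimes j}}{\sqrt{j!}}.$$

The new kernel is $\exp(\langle\phi(x),\phi(x')\rangle-1)$, and

$$\rho=\langle w^*,\psi\rangle,\qquad\|\psi\|\le1,\qquad\|w^*\|\le M:=e^{(1+B^2)/2}.\tag{3}$$

For a constant $\kappa\in(0,1]$ chosen below, let

$$k_d:=\begin{cases}d\sqrt m,&z_d\le1,\\ \kappa\,mL_d/d^2,&z_d>1.\end{cases}\tag{4}$$

On a block with $X_i\sim R$ and $X_i'\sim Q$, start from $w_0=0$, use the step size $\alpha=k_d/n$, and compute

$$w_i=w_{i-1}+\alpha\big\{\psi(X_i')-\langle w_{i-1},\psi(X_i)\rangle\psi(X_i)\big\},\qquad\hat\rho:=\frac1n\sum_{i=1}^n\langle w_i,\psi\rangle.\tag{5}$$

This is averaged constant-step stochastic gradient descent [12] for the least-squares ratio objective of [13]. An online method for that objective is studied in [14].

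**Step 3** Fix $d$, and let $\hat\rho_0$ be the average of the pilot fits. For each $1\le j\le K$, form $j$ disjoint groups of $\lfloor K/j\rfloor$ of the other fits, with averages $\hat\rho_{j,1},\dots,\hat\rho_{j,j}$. For a smooth $u$, define

$$\Pi_j:=\prod_{l=1}^j(\hat\rho_{j,l}-\hat\rho_0),\qquad\Pi_0:=1,\qquad\mathcal Tu:=\sum_{j=0}^K\frac{u^{(j)}(\hat\rho_0)}{j!}\,\Pi_j.$$

Taylor expansions with products of independent estimates are a known method of bias reduction; see [15] and the related expansions in [16]. With $u^\flat(t):=u(t)-tu'(t)$, set

$$\hat I_d:=\hat Q\,\mathcal T(u_d')+\hat R\,\mathcal T(u_d^\flat).\tag{6}$$

Keeping only $j=0$ gives a first-order estimator of the kind used in [2, 6].

**Reusing the Fits** Step 2 does not involve $f$. It consists of $O(\log m)$ recursions on each block, run together in one pass. Only the coefficients in Step 3 change from one divergence to another.

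## 4 Stability of the Estimator

Let $\bar\rho=\mathbb E\hat\rho$ be the mean of a fit in band $d$, and put

$$\sigma_d^2:=k_d/m,\qquad\tau_d:=d\sigma_d,\qquad a_d:=\|u_d\|_\infty.$$

The norm $\|\cdot\|_p$ is taken over the data. In Lemmas 2–5, $d\le D$ is a power of two and $m\ge m_0(B,\kappa)$. The constants $C$ and $C_*$ depend on $B$ but not on $\kappa$.

**Lemma 2** *The fits have the following properties.*

*(a) $R(\rho-\bar\rho)^2\le b_d/k_d$, where $b_d\ge0$ and $\sum_db_d\le C$.*

*(b) For every $x$ and $1\le p\le4K$, we have $\|\hat\rho_0(x)-\bar\rho(x)\|_p\le C\sigma_d\sqrt p$. In particular, $\operatorname{Var}\hat\rho(x)\le CK\sigma_d^2$.*

*(c) For every fixed $h\in L^2(R)$, we have $\operatorname{Var}R(h\hat\rho)\le C\,Rh^2/n$.*

The summability in (a) says that one parameter vector cannot be hard to fit at all regularization levels at once. It is the reason that $\Phi_m$ is a supremum over scales and not a sum.

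Following the plan of [1], we pass from the estimate to its target through two intermediate quantities:

$$I_d^1:=Q\,\mathcal T(u_d')+R\,\mathcal T(u_d^\flat),\qquad I_d^2:=\mathbb E[I_d^1\mid\text{pilot blocks}],\qquad I_d:=R\,u_d(\rho).$$

We also set aside the sampling error that would remain if $\rho$ were known,

$$Z(u):=(\hat Q-Q)u'(\rho)+(\hat R-R)u^\flat(\rho).$$

It is linear in $u$, so it can be summed over the bands before it is bounded.

**Lemma 3** $\ \mathbb E|\hat I_d-I_d^1-Z(u_d)|\le Ca_d\,d\,m^{-1/2}\,\tau_de^{C_*\tau_d^2}$.

**Lemma 4** $\ \mathbb E|I_d^1-I_d^2|\le Ca_d\,d\,m^{-1/2}\,\tau_de^{C_*\tau_d^2}$.

**Lemma 5** $\ \mathbb E|I_d^2-I_d|\le Ca_d\,(d^2b_d/k_d+m^{-1})$.

Define $\Lambda_g:=\|g\|_\infty+\operatorname{Lip}(g)$ and $S_m(g):=\sup_{d=1,2,4,\dots}W_d\|g-g_d\|_\infty$.

**Theorem 6** *Take $\kappa=\min\{1,1/(4C_*)\}$. For every $\phi$ and every $(Q,R)\in\mathcal P_B(\phi)$,*

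$$\mathbb E|\hat I_f-I_f|\le C_B\big(\Lambda_gm^{-1/2}+S_m(g)\big).$$

The proof uses only (3) and the equality $g(\rho)=f(\rho)$. It therefore also applies when the ratio itself lies in a ball of a reproducing kernel Hilbert space.

## 5 Optimality of the Estimator

We first express $S_m$ in terms of polynomial approximation.

**Lemma 7** *(a) Let $\chi$ be smooth and supported in the interior of $J_a$, and let $f$ be $\Lambda$-Lipschitz on $J_a$. Then $S_m(\chi f)\le C_{\chi,a}(\Phi_m(f,a)+\Lambda/m)$.*

*(b) Suppose $\|h^{(j)}\|_\infty\le H(4\omega)^j$ for all $j$, and $\omega\le d/(8e^{B+1})$. Then $E_d(h;J_B)\le H2^{-d}$.*

*(c) If $g=f$ on $J_B$, then $\Phi_m(f,B)\le C_B(S_m(g)+\Lambda_g/m)$.*

**Theorem 8** *The lower bound in (1) holds. Moreover, if $f$ is not affine on $J_B$, then $\epsilon_m^*(f,B)\ge c_{f,B}\,m^{-1/2}$.*

The construction explains the weight $W_d$. The norm constraint allows about $d^2$ orthogonal perturbations of the ratio, each of size $1/d$. Their distribution can be concealed by scattering them among about $mL_d/d^2$ equally likely points. The perturbed points then have total mass of order $d^4/(mL_d)$, and on this mass the average of $f(\rho)$ is uncertain by about $E_d(f)$.

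## 6 Rates for Particular Divergences

The first consequence identifies the divergences for which the rate of [1] holds without a restriction on dimension.

**Corollary 9** *We have $\epsilon_m^*(f,B)=O(m^{-1/2})$ for every $B$ if and only if*

$$E_d(f;J_B)=O\big(d^{-2}\sqrt{\log d}\big)\quad\text{for every }B.$$

Below this threshold the rate depends on the strength of the singularity.

**Corollary 10** *Let $f(t)=|t-t_0|^s-|1-t_0|^s$, with $1\le s<2$ and $t_0$ in the interior of $J_B$. Then, for $m\ge2$,*

$$\epsilon_m^*(f,B)\asymp(m\log m)^{-s/4}.$$

The case $s=1$ covers the variational divergence and, up to a constant factor, the statistical information at cost $t_0/(1+t_0)$. For these, no estimator attains the rate $m^{-1/2}$ uniformly over the model.

Since the constants in (1) do not depend on $f$, the generator may also vary with $m$.

**Corollary 11** *Let $f_w(t)=\sqrt{(t-1)^2+w^2}-w$ and $w_m\in(0,1]$. Then $\epsilon_m^*(f_{w_m},B)=O(m^{-1/2})$ if and only if $\liminf_m m^{1/6}w_m>0$.*

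At $w=m^{-1/6}$, the usual first-order bound $\|f_w''\|_\infty m^{-1/2}$ is $m^{-1/3}$. Algorithm 1 thus improves on that bound by a power of $m$.

## References

[1] L. Song, M. D. Reid, R. C. Williamson and A. J. Smola. Discriminative estimation of $f$-divergence.

[2] X. Nguyen, M. J. Wainwright and M. I. Jordan. Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Trans. Inf. Theory*, 2010.

[3] T. Kanamori, T. Suzuki and M. Sugiyama. $f$-divergence estimation and two-sample homogeneity test under semiparametric density-ratio models. arXiv:1010.4945.

[4] F. Bach. A spectral framework for closed-form relative density estimation. arXiv:2605.10668.

[5] H. Holzmann and A. Meister. Local polynomial density ratio estimation. arXiv:2609.38412.

[6] M. Ribero, A. Schrab and A. Gretton. Regularized $f$-divergence kernel tests. arXiv:2601.19755.

[7] O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields*, 1999.

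[8] T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.

[9] J. Jiao, Y. Han and T. Weissman. Minimax estimation of the $L_1$ distance. *IEEE Trans. Inf. Theory*, 2018.

[10] O. Collier and L. Comminges. Minimax optimal estimators for general additive functional estimation. arXiv:1908.11070.

[11] S. Shalev-Shwartz, O. Shamir and K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. *SIAM J. Comput.*, 2011.

[12] F. Bach and E. Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. *NIPS*, 2013.

[13] T. Kanamori, S. Hido and M. Sugiyama. A least-squares approach to direct importance estimation. *JMLR*, 2009.

[14] A. de la Concha, N. Vayatis and A. Kalogeratos. Online non-parametric likelihood-ratio estimation by Pearson-divergence functional minimization. arXiv:2311.01900.

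[15] V. Koltchinskii and M. Li. Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

[16] F. Zhou, P. Li and C.-H. Zhang. High-order statistical functional expansion and its application to some nonsmooth problems. arXiv:2112.15591.

[17] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.

[18] A. F. Timan. *Theory of Approximation of Functions of a Real Variable*. Pergamon, 1963.

## Appendix

**Standard Tools** We use the following results from approximation theory [18].

- *Bernstein's inequalities.* A bounded function $u$ with spectrum in $[-\omega,\omega]$ satisfies $\|u^{(j)}\|_\infty\le\omega^j\|u\|_\infty$. A polynomial $P$ of degree at most $d$ satisfies $|P^{(j)}|\le Cd^j\sup_J|P|$ on any compact subset of the interior of $J$, with $C$ depending on $j$, $J$ and the subset.
- *Jackson's inequality.* If $h^{(r-1)}$ is Lipschitz on $J$, then $E_d(h;J)\le C_{r,J}\operatorname{Lip}(h^{(r-1)})d^{-r}$ for $d\ge r$.
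- *Bernstein's theorem.* For $1\le s<2$ and $t_0$ interior to $J$, we have $E_d(|t-t_0|^s;J)\asymp d^{-s}$.

We also use the Burkholder–Rosenthal inequality in the form of [17, Theorem 4.1]. For real martingale differences $\zeta_l$ and $p\ge2$, with an absolute constant $C$,

$$\Big\|\sum_l\zeta_l\Big\|_p\le C\sqrt p\,\Big\|\sum_l\mathbb E_{l-1}\zeta_l^2\Big\|_{p/2}^{1/2}+Cp\Big(\sum_l\mathbb E|\zeta_l|^p\Big)^{1/p}.\tag{7}$$

**The Weights** Write $y=z_d/(e+z_d)$. Then $L_d=1-\log(1-y)\ge1+y$, so $\partial\log L_d/\partial\log d=6y/L_d\in[0,3]$. Hence $d^4/L_d$ is increasing, and

$$W_{d'}\le W_d\le(d/d')^4W_{d'}\quad(d'\le d),\qquad\frac{d^4}{mL_d}\le16W_d\quad(d\le D).\tag{8}$$

Also $D=O((m\log m)^{1/4})$ and $L_D=O(\log m)$. For large $m$ and all $d\le D$,

$$\sqrt m\le k_d\le Cm^{2/3}.\tag{9}$$

This is immediate when $z_d\le1$. When $z_d>1$, the upper bound follows from $k_d=\kappa m^{2/3}L_dz_d^{-1/3}$. For the lower bound, $k_d\ge\kappa m^{3/5}$ if $d\le m^{1/5}$. If $d>m^{1/5}$, then $L_d\ge\frac15\log m$, and (8) gives $k_d\ge\kappa\sqrt{mL_d}/4$.

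In the proofs of Lemmas 2–5 we drop the index $d$ where possible.

**Proof of Lemma 2** Let $\Sigma=R(\psi\otimes\psi)$ and $U=I-\alpha\Sigma$. The operator $\Sigma$ is positive with trace at most one. By (9), $\alpha\le CKm^{-1/3}$, so $0\preceq U\preceq I$ for large $m$. Since $Q\psi=\Sigma w^*$, the vectors

$$\xi_l:=\psi(X_l')-\langle w_{l-1},\psi(X_l)\rangle\psi(X_l)-\Sigma(w^*-w_{l-1})$$

are martingale differences, and

$$w_i=(I-U^i)w^*+\alpha\sum_{l\le i}U^{i-l}\xi_l.\tag{10}$$

*The mean.* Let $\mu_r$ be the positive eigenvalues of $\Sigma$, and $w_r^*$ the corresponding coordinates of $w^*$. We have $n^{-1}\sum_{i=1}^n(1-\alpha\mu)^i\le\min\{1,(k\mu)^{-1}\}$. Thus $R(\rho-\bar\rho)^2\le b_d/k_d$ with

$$b_d:=\sum_r(w_r^*)^2\min\{k_d\mu_r,(k_d\mu_r)^{-1}\}.$$

In the range $z_d\le1$, successive values of $k_d$ double. When $z_d\ge64$, we have $L_{2d}\le L_d+\log64\le2L_d$, so $k_{2d}\le k_d/2$. At most one dyadic $d$ has $1<z_d<64$. Hence $\sum_d\min\{k_d\mu,(k_d\mu)^{-1}\}$ is bounded by an absolute constant for all $\mu>0$. This proves (a). Note also that $|\bar\rho|\le M$.

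*Moments of the iterates.* We show by induction on $i$ that

$$\sup_x\|\langle w_i,\psi(x)\rangle\|_{4K}\le2M.\tag{11}$$

Suppose (11) holds for $w_{l-1}$, and let $v$ be deterministic. Since $Q\le MR$,

$$\mathbb E_{l-1}\langle v,\xi_l\rangle^2\le R\big[\langle v,\psi\rangle^2\big(M+\langle w_{l-1},\psi\rangle^2\big)\big].$$

For $2\le p\le4K$, Minkowski's inequality and the independence of $X_l$ and $w_{l-1}$ give

$$\big\|\mathbb E_{l-1}\langle v,\xi_l\rangle^2\big\|_{p/2}\le C\langle v,\Sigma v\rangle,\qquad\mathbb E|\langle v,\xi_l\rangle|^p\le C^p\|v\|^{p-2}\langle v,\Sigma v\rangle.\tag{12}$$

Consider deterministic $v_l$ with $\|v_l\|\le s^2$ and $\sum_l\langle v_l,\Sigma v_l\rangle\le s^2$, where $4Ks\le1$. Whenever (12) holds for all terms, (7) yields, for $4\le p\le4K$,

$$\Big\|\sum_l\langle v_l,\xi_l\rangle\Big\|_p\le C\big(\sqrt p\,s+p\,s^{2-2/p}\big)\le2C\sqrt p\,s.\tag{13}$$

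For the induction step, take $v_l=\alpha U^{i-l}\psi(x)$. We may use $s^2=\alpha$, because $\alpha\mu\sum_{r\ge0}(1-\alpha\mu)^{2r}\le1$. For large $m$ we have $4Ks\le1$, and (13) is at most $M$. The deterministic part of (10) contributes at most $M$. This proves (11), so (12) holds for all $l$.

*The averages.* By (10),

$$\hat\rho(x)-\bar\rho(x)=\sum_{l=1}^n\langle G_l\psi(x),\xi_l\rangle,\qquad G_l:=\frac\alpha n\sum_{r=0}^{n-l}U^r.$$

These operators commute with $\Sigma$ and satisfy $\|G_l\|\le\alpha$ and $\|\Sigma G_l\|\le1/n$. Concatenate the $K$ pilot blocks and apply (13) with $v_l=G_l\psi(x)/K$ and $s^2=\alpha/K\le6\sigma^2$. This gives (b); orders $p<4$ follow by monotonicity.

For (c), we have $R(h\hat\rho)-R(h\bar\rho)=\sum_l\langle v_l,\xi_l\rangle$ with $v_l=G_lR(h\psi)$. For any unit vector $\mathbf e$, Cauchy–Schwarz gives

$$\langle\mathbf e,\Sigma^{1/2}v_l\rangle^2=\big(R[h\langle G_l\Sigma^{1/2}\mathbf e,\psi\rangle]\big)^2\le Rh^2\,\|\Sigma G_l\mathbf e\|^2\le Rh^2/n^2.$$

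Thus $\sum_l\langle v_l,\Sigma v_l\rangle\le Rh^2/n$, and (12) with $p=2$ proves (c). ∎

**Bounds for the Products** Put $\Delta=\bar\rho-\hat\rho_0$. Given the pilot blocks, the factors of $\Pi_j(x)$ are independent with mean $\Delta(x)$. Their variances are at most $Cj\sigma^2$, since $\lfloor K/j\rfloor\ge K/(2j)$.

Let $\Pi$ be a product of $r\le j$ of these factors. Its conditional second moment is at most $(\Delta(x)^2+Cj\sigma^2)^r$. By Lemma 2(b) with $p=4r$, this has $L^2$ norm at most $(Cj\sigma^2)^r$. So for every function $H$ of the pilot blocks, Cauchy–Schwarz gives

$$\|H\,\Pi(x)\|_2\le\|H\|_4\,(C\sigma\sqrt j)^r.\tag{14}$$

Bernstein's inequality, Lemma 2(a) and (9) give

$$\|u^{(j)}\|_\infty\le a(3d)^j,\qquad R(\rho-\bar\rho)^2\le C/k\le C\sigma^2.\tag{15}$$

We will sum series using $j^j\le e^jj!$ and $\sum_{r\ge0}y^r/\sqrt{r!}\le\sqrt2\,e^{y^2}$, which follows from Cauchy–Schwarz.

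**Proof of Lemma 3** The quantity to be bounded is

$$(\hat Q-Q)\{\mathcal T(u')-u'(\rho)\}+(\hat R-R)\{\mathcal T(u^\flat)-u^\flat(\rho)\}.$$

The evaluation sample is independent of the fits, and $Q\le MR$. It therefore suffices to show, for $h=u'$ and $h=u^\flat$, that

$$\big(\mathbb E\,R\{\mathcal Th-h(\rho)\}^2\big)^{1/2}\le Cad\,\tau e^{C\tau^2}.$$

In both cases $|h(t)-h(\rho)|\le Cad^2|t-\rho|$ for all real $t$. For $u^\flat$ this follows from

$$u^\flat(t)-u^\flat(\rho)=u(t)-u(\rho)-(t-\rho)u'(t)-\rho\{u'(t)-u'(\rho)\}.$$

By (15) and Lemma 2(b), the term $h(\hat\rho_0)-h(\rho)$ contributes at most $Cad^2\sigma=Cad\tau$.

For $j\ge1$ we have $(u^\flat)^{(j)}(t)=(1-j)u^{(j)}(t)-tu^{(j+1)}(t)$ and $\|\hat\rho_0(x)\|_4\le C$. Hence $\|h^{(j)}(\hat\rho_0(x))\|_4\le Caj(3d)^{j+1}$ in both cases. By (14), these terms contribute at most

$$\sum_{j\ge1}\frac{Caj(3d)^{j+1}(C\sigma\sqrt j)^j}{j!}\le Cad\sum_{j\ge1}\frac{(C\tau)^j}{\sqrt{j!}}\le Cad\,\tau e^{C\tau^2}.\qquad∎$$

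**Proof of Lemma 4** Define $F_x(t):=u(t)+(\rho(x)-t)u'(t)$, so that

$$F_x^{(j)}(t)=(\rho(x)-t)u^{(j+1)}(t)+(1-j)u^{(j)}(t).\tag{16}$$

With $c_j(x):=F_x^{(j)}(\hat\rho_0(x))$, the identity $dQ=\rho\,dR$ gives

$$I^1=\sum_{j=0}^K\frac{R(c_j\Pi_j)}{j!},\qquad I^2=\sum_{j=0}^K\frac{R(c_j\Delta^j)}{j!}.\tag{17}$$

By (15), (16) and Lemma 2(b), for $j\ge1$,

$$\Big(\int\|c_j(x)\|_4^2\,dR(x)\Big)^{1/2}\le Ca(3d)^j(j-1+\tau).$$

Given the pilot blocks, $R(c_j\Pi_j)$ is affine in each of $j$ independent group averages. By Lemma 2(c), each satisfies $\operatorname{Var}R(h\hat\rho_{j,l})\le Cj\,Rh^2/m$. Let $\Pi_{j,-l}$ be the product with the $l$th factor omitted. The Efron–Stein inequality and (14) give

$$\|R(c_j\Pi_j)-R(c_j\Delta^j)\|_2^2\le\frac{Cj}m\sum_{l=1}^j\mathbb E\,R(c_j^2\Pi_{j,-l}^2)\le\frac{Cj^2}{m}(C\sigma\sqrt j)^{2j-2}a^2(3d)^{2j}(j-1+\tau)^2.$$

The terms with $j=0$ in (17) coincide. Take square roots, divide by $j!$ and put $r=j-1$ to obtain

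$$\|I^1-I^2\|_2\le\frac{Cad}{\sqrt m}\sum_{r\ge0}\frac{(r+\tau)(C\tau)^r}{\sqrt{r!}}\le\frac{Cad}{\sqrt m}\,\tau e^{C\tau^2}.\qquad∎$$

**Proof of Lemma 5** By (17), $I^2$ is the $R$-integral of the Taylor polynomial of $F_x$ about $\hat\rho_0(x)$, evaluated at $\bar\rho(x)$. By (16), the remainder is at most

$$a(3d)^{K+1}\big\{K+3d(2M+|\Delta(x)|)\big\}\frac{|\Delta(x)|^{K+1}}{(K+1)!}.$$

By Lemma 2(b), its expectation is at most $CadK(C\tau/\sqrt K)^{K+1}$. This is below $a/m$ for large $m$, because $\tau^2\le L_D=O(\log m)$ and $K\ge\log^2m$.

Next, $F_x(\bar\rho(x))$ is the tangent to $u$ at $\bar\rho(x)$, evaluated at $\rho(x)$. Therefore

$$|F_x(\bar\rho(x))-u(\rho(x))|\le\tfrac92ad^2(\rho(x)-\bar\rho(x))^2.$$

Integrate and apply Lemma 2(a). ∎

**Proof of Theorem 6** Since $|I_f|\le\Lambda_g$, we may assume that $m$ is large. We have

$$\hat I_f-I_f=Z(g_D)+R(g_D-g)(\rho)+\sum_d\{\hat I_d-I_d-Z(u_d)\}.$$

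The functions $g_D'(\rho)$ and $g_D^\flat(\rho)$ are bounded by $C\Lambda_g$, so $\mathbb E|Z(g_D)|\le C\Lambda_gm^{-1/2}$. The second term is at most $S_m(g)$ in absolute value, because $W_D=1$.

The Lipschitz property gives $a_d\le C\Lambda_g/d$, and (8) gives $W_da_d\le17S_m(g)$ for $d\ge2$. The terms $a_d/m$ in Lemma 5 thus sum to at most $C\Lambda_g/m$. We split the remaining terms of Lemmas 3–5 into two ranges.

If $z_d\le1$, then $\tau_d=z_d^{1/4}\le1$ and $d^2/k_d=d/\sqrt m$. These bands contribute at most

$$\frac{C\Lambda_g}{\sqrt m}\sum_{z_d\le1}\big(b_d+z_d^{1/4}\big)\le\frac{C\Lambda_g}{\sqrt m}.$$

If $z_d>1$, then $\tau_d^2=\kappa L_d$ and $e^{C_*\tau_d^2}\le(e+z_d)^{1/4}$. By (8),

$$\frac{d^2}{k_d}\le\frac{16W_d}\kappa,\qquad\frac d{\sqrt m}\le\frac{16W_dL_d}{\sqrt{z_d}}.$$

These bands contribute at most

$$CS_m(g)\sum_{z_d>1}\Big(b_d+\frac{L_d^{3/2}(e+z_d)^{1/4}}{\sqrt{z_d}}\Big)\le CS_m(g).$$

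In both ranges we used $\sum_db_d\le C$ and $z_{2d}=64z_d$. ∎

**Proof of Lemma 7** (a) Let $g=\chi f$ and $E_d=E_d(f;J_a)$, and let $P_d$ be a best approximant. All degrees in this part are powers of two. Write $P_d=P_1+\sum_{d'<d}(P_{2d'}-P_{d'})$. Bernstein's inequality on the support of $\chi$ gives

$$\|(\chi P_d)^{(5)}\|_\infty\le C\Big(\Lambda+\sum_{d'<d}d'^{\,5}E_{d'}\Big).$$

Since the moments of $V$ vanish, smoothing at scale $1/d$ changes $\chi P_d$ by at most $Cd^{-5}\|(\chi P_d)^{(5)}\|_\infty$. Also $\|g-\chi P_d\|_\infty\le CE_d$. Using (8),

$$W_d\|g-g_d\|_\infty\le CW_d\Big(\frac\Lambda{d^5}+\sum_{d'\le d}\Big(\frac{d'}d\Big)^5E_{d'}\Big)\le\frac{C\Lambda}m+C\sum_{d'\le d}\frac{d'}dW_{d'}E_{d'}.$$

The last sum is at most $2\Phi_m(f,a)$.

(b) The Taylor polynomial of degree $d$ at $1$ has error at most $H(4\omega e^B)^{d+1}/(d+1)!\le H2^{-d}$ on $J_B$.

(c) If $d<8e^{B+1}$, then $W_dE_d(f;J_B)\le C\Lambda_g/m$. Otherwise let $\omega$ be the largest power of two not exceeding $d/(8e^{B+1})$. By (b), $E_d(f;J_B)\le\|g-g_\omega\|_\infty+C\Lambda_g2^{-d}$. Now use $W_d\le CW_\omega$ and $W_d2^{-d}\le C/m$. ∎

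**Proof of Theorem 8** We compare two priors with nearly matching moments, as in [7, 8], and make them sparse, as in [10]. Let $g=\chi f$ be as in Step 1, so that $\Lambda_g\le C\Lambda$. Write $E_d=E_d(f;J_A)$. We must show, for every integer $d\ge1$, that

$$\epsilon_m^*(f,B)\ge cW_dE_d-C\Lambda m^{-1/2}.\tag{18}$$

By Jackson's inequality, $E_d\le C\Lambda/d$. Hence (18) is trivial for bounded $m$ and for $d\le m^{1/6}$. For $d>D$ it follows from the case $d=D$. So assume that $m$ is large and $m^{1/6}<d\le D$. Put

$$\ell=\lceil L_d\rceil,\qquad T=2e\ell,\qquad\omega=\frac d{8e^{B+1}}.$$

Then $T/\omega\to0$ uniformly over these $d$.

*A kernel with small tails.* We use the classical device of multiplying by a power of the sinc function:

$$\tilde V(v):=V(v)\Big(\frac{\sin(v/2\ell)}{v/2\ell}\Big)^{2\ell}.$$

The second factor is the characteristic function of a distribution on $[-1,1]$. So the Fourier transform of $\tilde V$ equals one on $[-1,1]$ and vanishes outside $[-4,4]$. Thus $\int\tilde V=1$ and all higher moments vanish. Moreover,

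$$|\tilde V(v)|\le|V(v)|\min\{1,(2\ell/|v|)^{2\ell}\}.\tag{19}$$

It follows that

$$\Big|\int_{-T}^Tv^j\tilde V(v)\,dv\Big|\le\|V\|_{L^1}(eT)^je^{-2\ell}\qquad(j\ge1).\tag{20}$$

Indeed, for $j\le2\ell$ the integral is minus the integral over $|v|>T$, which is at most $\|V\|_{L^1}T^je^{-2\ell}$ in absolute value by (19). For $j>2\ell$, the bound $\|V\|_{L^1}T^j$ suffices.

The function $h(t)=\int g(t+v/\omega)\tilde V(v)\,dv$ is bounded by $C\Lambda$ and has spectrum in $[-4\omega,4\omega]$. By Lemma 7(b), some $t_0\in J_A$ satisfies $|h(t_0)-f(t_0)|\ge E_d-C\Lambda2^{-d}$. Define

$$F(v):=\tfrac12\{g(t_0+v/\omega)+g(t_0-v/\omega)\}-g(t_0).$$

Then $|F(v)|\le C\Lambda|v|/d$ and $\int F\tilde V=h(t_0)-f(t_0)$. By (19),

$$\Big|\int_{-T}^TF\tilde V\Big|\ge E_d-C\Lambda\big(2^{-d}+e^{-2\ell}/d\big).\tag{21}$$

*The priors.* For a large constant $C_1\ge4$ and a small constant $\kappa_1$, set

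$$k=\lceil C_1mL_d/d^2\rceil,\qquad\delta=\kappa_1d^2/k.$$

By (8), $k\ge\sqrt m$ and $\kappa_1W_d/(2C_1)\le\delta\le4\kappa_1W_d$. Let $\tilde V_+$ and $\tilde V_-$ be the positive and negative parts of $\tilde V$. Let $\nu_\pm$ be the probability measure consisting of the density $\delta\tilde V_\pm$ on $[-T,T]$ and an atom at zero. For small $\kappa_1$, the atom has mass at least $1/2$. Under prior $\pm$, draw $v_1,\dots,v_k$ independently from $\nu_\pm$. By (19), $\mathbb Ev_i^2\le C\delta$.

*The distributions.* Fix $q\in(A/B,1)$ and orthonormal vectors $e_0,e_*,e_{i,s}$ in $\ell^2$, for $i\le k$ and $s\in\{-1,1\}$. Let $\phi$ be the identity, and use the points

$$x_0=e_0,\qquad x_{i,s}=qe_*+\sqrt{1-q^2}\,e_{i,s}.$$

For a small constant $\beta\in(0,e^{-A}/2)$, set

$$R(x_{i,s})=\frac\beta{2k},\quad\rho(x_{i,s})=t_0+\frac{sv_i}\omega,\qquad R(x_0)=1-\beta,\quad\rho(x_0)=\frac{1-\beta t_0}{1-\beta}.$$

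For large $m$, all $\rho(x_{i,s})$ lie in $J_B$, and $Q=\rho R$ is a probability distribution. Its natural parameter is

$$\theta=\log\rho(x_0)\,e_0+\frac{\log t_0}q\,e_*+\frac1{\sqrt{1-q^2}}\sum_{i,s}\log\Big(1+\frac{sv_i}{\omega t_0}\Big)e_{i,s}.$$

Choose $\beta$ so that $\log^2\rho(x_0)\le\frac12(B^2-A^2/q^2)$ for every $t_0\in J_A$. The squared norm of the last term has expectation at most $Ck\delta/d^2=C\kappa_1$. For small $\kappa_1$, Markov's inequality shows that $\|\theta\|\le B$ with probability at least $0.95$ under each prior.

*Separation.* We have $I_f=\text{const}+(\beta/k)\sum_iF(v_i)$, with the same constant under both priors. Its variance under either prior is at most

$$\frac{C\Lambda^2\delta}{kd^2}\le\frac{C\Lambda^2}{k^2}\le\frac{C\Lambda^2}m.$$

By (21), the distance $\Gamma$ between its two prior means satisfies

$$\Gamma=\beta\delta\Big|\int_{-T}^TF\tilde V\Big|\ge cW_dE_d-C\Lambda m^{-1/2}.\tag{22}$$

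Here we used $\delta\le Cd^4/m$ and $d^3e^{-2\ell}/m\le m^{-1/2}\sqrt{z_d}/(e+z_d)^2$.

*Indistinguishability.* The law of the sample from $R$ does not depend on the $v_i$. For each draw from $Q$, first reveal whether it is $x_0$ or, if not, its index $i$. The law of this information does not depend on the $v_i$ either. The number $N_i$ of draws with index $i$ is binomial with parameters $m$ and $\beta t_0/k\le1/k$.

Given this information, the sign vectors for different $i$ are independent. Relative to the uniform law on $\{-1,1\}^{N_i}$, the $i$th has density

$$p_\pm(s_1,\dots,s_{N_i})=\int\prod_{r=1}^{N_i}\Big(1+\frac{s_rv}{\omega t_0}\Big)\nu_\pm(dv)\ge\frac12.$$

Products of distinct signs are orthonormal. By (20), the squared Hellinger distance between $p_+$ and $p_-$ is therefore at most

$$\int(p_+-p_-)^2=\delta^2\sum_{j\ge1}\binom{N_i}j(\omega t_0)^{-2j}\Big(\int_{-T}^Tv^j\tilde V\Big)^2\le C\delta^2e^{-4\ell}(1+y)^{N_i},$$

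where $y=(eT/(\omega t_0))^2\le C\ell^2/d^2$. Choosing $C_1$ large gives

$$\mathbb E(1+y)^{N_i}\le e^{my/k}\le e^{C\ell/C_1}\le e^\ell.$$

Squared Hellinger distance is subadditive over products. Averaging over the revealed information, its value for the two mixture laws of all the data is at most

$$Ck\delta^2e^{-3\ell}\le C\kappa_1^2z_de^{-3L_d}\le C\kappa_1^2.$$

For small $\kappa_1$, their total variation distance is at most $0.1$.

*Reduction to testing.* If $\Gamma\le C_2\Lambda m^{-1/2}$ for a large constant $C_2$, then (22) makes (18) trivial. Otherwise, by Chebyshev's inequality, $I_f$ is within $\Gamma/4$ of its prior mean with probability at least $0.95$ under each prior.

Take an estimator with worst-case error $\epsilon$ on $\mathcal P_B(\phi)$, and select the prior whose mean is nearer to the estimate. Under either prior, this test errs with probability at most $0.05+0.05+4\epsilon/\Gamma$. The two error probabilities sum to at least $0.9$. Hence $\epsilon\ge\Gamma/12$, and (18) follows from (22).

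*The parametric term.* Take $\theta=Be_0$. Choose $R_0$ on $\{e_0,-e_0\}$ so that the ratios $e^{\pm B}$ have mean one, and let $Q_0=\rho R_0$. If $f$ is not affine on $J_B$, it lies strictly below its chord at $1$, so $I_f(Q_0,R_0)>0$.

Mix both distributions with a point mass at the origin, giving that point weight $1-p$. The new pair lies in $\mathcal P_B(\phi)$ and has divergence $pI_f(Q_0,R_0)$. For $p=\frac12$ and $p=\frac12+\frac1{8\sqrt m}$, the Kullback–Leibler divergence of the second law of the data from the first is at most $1/8$. Le Cam's two-point bound completes the proof. ∎

**Proof of Theorem 1** The upper bound in (1) follows from Theorem 6 and Lemma 7(a). The lower bound is Theorem 8.

For (2), choose $0<A_0<A<B<A'$ so that $f'$ is Lipschitz near the closure of each component of $J_{A'}\setminus J_{A_0}$. Let $\chi_0$ be smooth, equal to one on $J_{A_0}$, and supported in the interior of $J_A$. Write

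$$g=\chi f=\chi_0f+(\chi-\chi_0)f.$$

The second summand has a Lipschitz derivative, so its smoothing error at scale $1/d$ is $O(d^{-2})$. Since $W_d\le\sqrt{W_d}\le d^2/\sqrt m$, it contributes $O(m^{-1/2})$ to $S_m(g)$. Lemma 7(a) for the first summand and Lemma 7(c) now give

$$\Phi_m(f,B)\lesssim S_m(g)+m^{-1/2}\lesssim\Phi_m(f,A)+m^{-1/2}\le\Phi_m(f,B)+m^{-1/2}.$$

Theorem 6 and the two bounds of Theorem 8 yield (2). ∎

**Proof of Corollary 9** Suppose the approximation condition holds. For $d\le m^{1/5}$, we have $W_dE_d\le Cd^2\sqrt{\log(e+d)}/m=O(m^{-1/2})$. For $d>m^{1/5}$, we have $L_d\ge\log(e+d)$, and so

$$W_d\le\sqrt{W_d}\le\frac{d^2}{\sqrt{m\log(e+d)}}.$$

Thus $\Phi_m=O(m^{-1/2})$ on every interval, and (1) gives the rate.

Conversely, the parametric rate and (1) imply $\Phi_m(f,A)=O(m^{-1/2})$ for every $A$. Given $d\ge2$, take $m=\lfloor d^4/(7\log d)\rfloor$. Then $L_d\le7\log d$, so $W_d=1$. Hence $E_d(f;J_A)\le\Phi_m(f,A)=O(d^{-2}\sqrt{\log d})$. ∎

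**Proof of Corollary 10** By Bernstein's theorem, $E_d\asymp d^{-s}$. Degrees $d\le m^{1/5}$ contribute $O(m^{-(1+s)/5})$ to $\Phi_m$, which is $o((m\log m)^{-s/4})$. For larger degrees, $W_d\le\min\{1,5d^4/(m\log m)\}$. Hence $\Phi_m=O((m\log m)^{-s/4})$. The degree $D$ gives the matching lower bound. Apply (2). ∎

**Proof of Corollary 11** Each $f_w$ is $1$-Lipschitz, and $\|f_w^{(5)}\|_\infty\le Cw^{-4}$. Jackson's inequality gives $E_d\le C\min\{d^{-1},w^{-4}d^{-5}\}$. Thus $\Phi_m\le C/(mw^3)$, and sufficiency follows from (1).

For necessity, $f_w$ is within $w$ of $|t-1|$, so $E_d(f_w;J_A)\ge c/d-w$. Suppose $m^{1/6}w_m\to0$ along a subsequence. Along it, choose integers $d\le m^{1/5}$ with $z_d\to\infty$ and $dw_m\to0$. Then

$$\sqrt m\,\Phi_m(f_{w_m},A)\ge c\sqrt{z_d}/L_d\to\infty,$$

and the lower bound in (1) excludes the parametric rate. ∎
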